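# ESSENTIAL BOUNDARIES BY BISECTION: CUTTING INSTEAD OF COVERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A binary decision has an almost-surely exact description by finitely many named thresholds precisely when finitely many named hyperplanes contain its essential boundary. We give a more elementary proof of this theorem of Anonymous (2026) and of the accompanying classification into three obstructions. The characterization follows from one repeated step: cut a convex set carrying both labels into two overlapping pieces, and keep a piece that still carries both. The classification follows by deleting redundant hyperplanes from a cover. These steps replace the connectedness argument, the Lindelöf theorem and the o-minimal dimension theory of the original proofs. Both results are obtained at full strength. The classification needs neither definability nor Whitney conditions, and its proof also identifies the unique optimal arrangement.

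## 1 INTRODUCTION

A threshold explanation describes a decision through yes–no tests on named quantities. The tests divide feature space into convex cells, and the explanation gives each cell one label. It can be exact only if no cell carries both labels with positive probability.

Anonymous (2026) turns this requirement into geometry. The *characterization* (Theorem 7 there, stated in full as Theorem 11) says that an arrangement suffices exactly when it contains the essential boundary of the decision. The *classification* (Theorem 12 there) lists three reasons why no named arrangement may suffice: lost information, a curved boundary, or a flat boundary facing an unnamed direction.

We reprove the two results in that order. First, we locate a boundary point in any cell that carries both labels. The original proof works in the opposite direction. It splits a cell between two closed supports, eliminates one by connectedness, and assembles local null sets through a countable subcover. Second, we observe that a finite hyperplane cover of any nonempty set puts a relatively open piece of that set inside one hyperplane. The original proof obtains this from the dimension theory of definable sets.

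The ingredients have classical precedents. The support-based boundary is standard in geometric measure theory (Giusti, 1984, Proposition 3.1; Cheeger & Kleiner, 2010, Section 5; Lombardini, 2016, Appendix C). It is the topological boundary of a suitable representative of the set. That fact gives another route to the characterization, with the same countable-cover and connectedness steps. Lahti (2019, Proposition 3.3) finds boundary points with quantitative density bounds in doubling metric spaces. Dobkin et al. (1988) construct Boolean formulas for polygons from the half-planes of their sides. Bisection goes back to Bolzano, and arguments with properties that pass to unions of overlapping intervals appear in Ford (1957) and Shanahan (1972). Our covering observation is the elementary finite case of Baire's theorem. The contribution here is the use of these devices to simplify the two proofs. No result from these works is assumed.

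Table 1 compares the old and new arguments.

## 2 A CELL WITH BOTH LABELS CONTAINS A BOUNDARY POINT

We follow the notation of Anonymous (2026). Inputs have probability law $\mu$ on $\mathcal X$, the feature map $F:\mathcal X\to\mathbb R^m$ is measurable, and $\nu=F_\#\mu$. Fix a finite nonempty vocabulary $\mathcal W\subset\mathbb R^m\setminus\{0\}$. For $w\in\mathcal W$ and $t\in\mathbb R$, the half-space and hyperplane
$$H(w,t)=\{x:\langle w,x\rangle\ge t\},\qquad L(w,t)=\{x:\langle w,x\rangle=t\}$$
are called *named*. We assume throughout that
$$\text{nonempty open sets have positive }\nu\text{-mass, and named hyperplanes are }\nu\text{-null}.\tag{1}$$
The original hypothesis, that $\nu$ is equivalent to Lebesgue measure, implies (1).

**Definition 1** (Traceability budget; Anonymous, 2026)**.** An *exact transcript* of $R:\mathcal X\to\{0,1\}$ is a finite Boolean combination $D'$ of named half-spaces, possibly $\varnothing$ or $\mathbb R^m$, with $R=\mathbf 1_{D'}\circ F$ almost surely. The budget $K=K_{F,\mathcal W}([R])$ is the fewest distinct bounding hyperplanes used by an exact transcript, with $\min\varnothing=\infty$.

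The *cells* of a finite family $\mathcal L=\{L(w_j,t_j)\}_j$ are the nonempty sets obtained by prescribing a strict sign for every $\langle w_j,x\rangle-t_j$. They are open and convex, and they partition the complement of $\bigcup\mathcal L$. The empty family has the single cell $\mathbb R^m$.

Fix a measurable $D\subseteq\mathbb R^m$. Call an open set $U$ *mixed* if
$$\nu(U\cap D)>0\quad\text{and}\quad\nu(U\setminus D)>0.$$
Thus $U$ is unmixed exactly when $\mathbf 1_D$ is almost everywhere constant on it. By the definition of support, the essential boundary $\partial^e_\nu D=\operatorname{supp}(\nu|_D)\cap\operatorname{supp}(\nu|_{D^c})$ is
$$E=\{z:\text{every open neighborhood of }z\text{ is mixed}\}.\tag{2}$$

**Lemma 2** (Overlapping bisection)**.** *An open convex set is mixed if and only if it meets $E$.*

*Proof.* See Appendix A.1.

The two pieces of each cut overlap, so they cannot carry opposite constant labels. One of them therefore stays mixed. Applying the lemma to each cell gives the main theorem.

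**Theorem 3** (Essential-boundary characterization)**.** *For a measurable $D$ and a finite family $\mathcal L$ of named hyperplanes, these conditions are equivalent:*

*(i) $D$ differs from a union of cells of $\mathcal L$ by a $\nu$-null set;*

*(ii) $\mathbf 1_D$ is almost everywhere constant on every cell;*

*(iii) $E\subseteq\bigcup\mathcal L$.*

*If $R=\mathbf 1_D\circ F$ almost surely, then*
$$K=\min\Big\{|\mathcal L|:\mathcal L\text{ is a finite family of named hyperplanes and }E\subseteq\bigcup\mathcal L\Big\}.\tag{3}$$

*Proof.* See Appendix A.2.

## 3 ONE COVERING OBSERVATION YIELDS THE OBSTRUCTIONS

Equation (3) reduces the classification to asking which boundaries have a finite named cover. The following fact handles curvature and missing directions together.

**Lemma 4** (A patch in one hyperplane)**.** *If finitely many hyperplanes cover a nonempty set $P\subseteq\mathbb R^m$, one of them contains a nonempty relatively open subset of $P$.*

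*Proof.* See Appendix A.3.

Say that $R$ *factors through* $F$ if $R=\mathbf 1_D\circ F$ almost surely for some measurable $D$. This determines $D$ up to a $\nu$-null set, and so determines $E$. Our regularity assumption is
$$E=\overline{M_1\cup\dots\cup M_r},\tag{4}$$
where $0\le r<\infty$ and each $M_i$ is a nonempty connected embedded $C^2$ hypersurface. Anonymous (2026) assumes that $E$ is definable in an o-minimal structure and has a finite $C^2$ Whitney stratification into connected strata, with the hypersurface strata dense. Those hypersurface strata satisfy (4), so the next theorem includes the original classification.

A *patch* is a nonempty relatively open subset of some $M_i$. A hypersurface is *flat* if its second fundamental form vanishes identically.

**Theorem 5** (Obstruction classification)**.** *Assume (4) whenever $R$ factors through $F$. Then $K=\infty$ if and only if at least one of the following occurs:*

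**B1** *$R$ does not factor through $F$;*

**B2** *$R$ factors, and the second fundamental form is nonzero throughout some patch;*

**B3** *$R$ factors, and some flat $M_i$ has a normal parallel to no member of $\mathcal W$.*

*If none occurs, each $M_i$ lies in a named hyperplane $L_i$, and $\{L_1,\dots,L_r\}$ is the unique minimizer in (3).*

*Proof.* See Appendix A.4.

## 4 WHAT THE NEW PROOF REMOVES

Table 1: Tools and hypotheses of the two proofs.

| | Anonymous (2026) | This note |
|---|---|---|
| A cell avoiding $E$ has one label | Partition by closed supports; connectedness; second countability and the Lindelöf theorem | One repeated cut, started by continuity of measure and ended by a Cauchy limit |
| B2 or B3 forces $K=\infty$ | Dimension theory of definable sets | Deleting redundant hyperplanes |
| Regularity for the classification | Definability and a finite Whitney stratification with dense hypersurface strata | Condition (4) |
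| Output of the classification | Whether $K$ is finite | Also its value and the unique optimal arrangement |

For the characterization, the saving is in prerequisites rather than length, since the original argument is already short. Its Lemma 10 treats every connected open set and, as noted there, also needs only full support. Cells are convex, and Lemma 2 exploits this through one fact: a coordinate projection of a convex set is an interval.

For the classification, o-minimality disappears from both the proof and the statement. For example, take a standard Gaussian law on $\mathbb R^2$ and $D=\{x_2>\sin x_1\}$. Its boundary is definable in no o-minimal structure, yet Theorem 5 classifies it as B2. Uniqueness of the optimum needs no additional argument. The original paper proves it separately, for presented trees and circuits, in its Proposition 13.

The finiteness in (4) cannot be dropped. Under a Gaussian law on $\mathbb R$, the set $\{\sin x>0\}$ has $E=\pi\mathbb Z$. Every boundary piece is flat and named, but $K=\infty$.

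## 5 CONCLUSION

Both theorems follow by passing to a smaller open set. A mixed cell contains arbitrarily small mixed pieces, which converge to a boundary point. A finitely covered boundary patch contains a smaller patch inside one hyperplane, which fixes its curvature and its normal there. These two facts determine when an exact transcript exists and how many named boundaries it needs.

## AI USE STATEMENT

This note was written by Claude, an AI model. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

Appendix A contains all proofs. No claim depends on data or computation.

## REFERENCES

Anonymous. Vocabulary-relative traceability: Representability before complexity. Under review at ICLR 2027, 2026.

Jeff Cheeger and Bruce Kleiner. Metric differentiation, monotonicity and maps to $L^1$. *Inventiones Mathematicae*, 182, 2010. arXiv:0907.3295.

David P. Dobkin, Leonidas Guibas, John Hershberger, and Jack Snoeyink. An efficient algorithm for finding the CSG representation of a simple polygon. Technical Report TR-152-88, Princeton University, 1988.

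Lester R. Ford. Interval-additive propositions. *American Mathematical Monthly*, 64, 1957.

Enrico Giusti. *Minimal Surfaces and Functions of Bounded Variation*. Birkhäuser, 1984.

Panu Lahti. A new Federer-type characterization of sets of finite perimeter in metric spaces, 2019. arXiv:1906.03125.

Luca Lombardini. Fractional perimeter from a fractal perspective, 2016. arXiv:1603.06088.

Patrick Shanahan. A unified proof of several basic theorems of real analysis. *American Mathematical Monthly*, 79, 1972.

## A PROOFS IN FULL

### A.1 Proof of Lemma 2 (Overlapping bisection)

*Proof.* An open set that meets $E$ is mixed by (2). Conversely, let $C$ be open, convex and mixed. The bounded open convex sets $\{x:|x|<n,\ \overline B(x,1/n)\subseteq C\}$ increase to $C$ and have their closures in $C$. By continuity of measure, one of them, $U_0$, is mixed.

Let $U$ be any bounded open convex mixed set. Its projection on the $i$th axis is an interval $(a,a+3h)$ with $h>0$. Write $U$ as the union of
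$$U^-=U\cap\{x_i<a+2h\}\qquad\text{and}\qquad U^+=U\cap\{x_i>a+h\}.$$
Their intersection is open and nonempty, so it has positive mass. If $\mathbf 1_D$ were almost everywhere constant on each piece, the two constants would agree and $U$ would be unmixed. Hence one piece is mixed, and it is again bounded, open and convex.

Repeat this cut from $U_0$, cycling through the axes. The resulting mixed sets $U_0\supseteq U_1\supseteq\cdots$ have diameters tending to zero, so any points $z_k\in U_k$ converge to some $z\in\overline{U_0}\subseteq C$. Every open neighborhood of $z$ contains some $U_k$ and is therefore mixed. Thus $z\in C\cap E$. □

### A.2 Proof of Theorem 3 (Essential-boundary characterization)

*Proof.* The finitely many cells partition $\mathbb R^m$ up to the null set $\bigcup\mathcal L$, so (i) and (ii) both say that no cell is mixed. By Lemma 2, this means that no cell meets $E$, which is (iii).

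Outside $\bigcup\mathcal L$, the Boolean combinations of named half-spaces bounded by members of $\mathcal L$ are exactly the unions of cells, because a cell is specified by its side of each hyperplane. Also $\mu(\mathbf 1_D\circ F\ne\mathbf 1_{D'}\circ F)=\nu(D\triangle D')$. Hence $\mathcal L$ supports an exact transcript if and only if (i), equivalently (iii), holds. Minimizing $|\mathcal L|$ gives (3). □

*Remark 1* (Convex domains). Appendix A.1 uses positivity of mass only for open subsets of $C$. The relative form in Anonymous (2026, Appendix E.2), for $\nu$ equivalent to Lebesgue measure on an open convex $\Omega$, therefore follows by intersecting $E$ and each cell with $\Omega$.

### A.3 Proof of Lemma 4 (A patch in one hyperplane)

*Proof.* Delete hyperplanes until the cover $L_1,\dots,L_s$ has no redundant member. Then $P\setminus(L_2\cup\dots\cup L_s)$ is nonempty, relatively open in $P$, and contained in $L_1$. □

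### A.4 Proof of Theorem 5 (Obstruction classification)

*Proof.* B1 gives $K=\infty$ by definition, so suppose that $R$ factors. For a local unit normal $n$ of $M_i$, the second fundamental form is continuous and vanishes exactly where $dn=0$. On a flat $M_i$ we also have $d\langle n,x\rangle=\langle dn,x\rangle+\langle n,dx\rangle=0$. The affine tangent hyperplane is then locally constant. Since $M_i$ is connected, it is a single hyperplane $L_i\supseteq M_i$.

Suppose that B2 and B3 fail. By continuity every $M_i$ is flat, and so every $L_i$ is named. The closed set $L_1\cup\dots\cup L_r$ contains $E$ by (4). Hence $K<\infty$ by (3).

Conversely, suppose that $K<\infty$, and let $\mathcal L$ be any finite named cover of $E$. By Lemma 4, every patch contains a smaller patch lying in some $L\in\mathcal L$. On that smaller patch the tangent hyperplane is $L$, so the second fundamental form vanishes there. Thus B2 fails and every $M_i$ is flat. Taking the patch to be $M_i$ itself gives $L_i=L\in\mathcal L$, so B3 fails too.

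When $K<\infty$, the family $\{L_1,\dots,L_r\}$ is therefore a named cover of $E$ contained in every finite named cover. It is the unique minimizer in (3). □
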